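\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\RL}{\mathcal{R}^{\mathrm{lin}}}
\DeclareMathOperator{\Sel}{\mathbf{Sel}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\vol}{vol}
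\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\bf Partial Identification with Optimally Chosen Auxiliary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data custodian who reports an outcome only as an interval can restore identifying power by publishing exact aggregates. We determine when it pays to publish anything more elaborate than moments. Suppose the identification region for the best linear predictor is judged by its worst-case radius in root-mean-square or mean absolute error. Then whatever $k$ continuous statistics of the confidential data achieve, about $(1+\varepsilon)k$ linear moments achieve up to a factor that depends only on $\varepsilon$. This holds for every distribution of covariates and intervals and every number of regressors. We characterize the losses with this property: the cost of confining attention to moments is bounded above and below in terms of the cotype-2 constant of the loss. For quadratic loss, a convex program that uses only public data selects $2k$ moments that come within a factor of $8.1$ of the best $k$ statistics. For coordinate bounds the conclusion reverses. With many Gaussian regressors, any $k$ moments can leave the bounds essentially unchanged, while $k$ nonlinear statistics shrink all of them by a factor of order $\sqrt{k}$.
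\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical agencies often withhold a sensitive outcome and report an interval that contains it. Regression coefficients are then only partially identified, and the bounds can be too wide to guide decisions. \citet{BMR2026} point out that the same agencies publish exact aggregates of the withheld outcome. They work out how much a mean, a conditional mean, or the moment of a transformation shrinks the identification region, and they close with two questions that their analysis does not reach. What can an arbitrary disclosed statistic buy? And what should a custodian release if it cares about both disclosure risk and identifying power?

For a single small regression there is little to decide, since one cross moment per coefficient gives point identification. The questions matter when the coefficients outnumber the aggregates that can be cleared for release. This is the case with rich interactions, with small-area effects, and when one file serves many regressions. The custodian then faces an enormous menu: quantiles, inequality indices, estimates from nonlinear models, and any function of these. The resulting regions need not be convex, and they cannot be examined one at a time.

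This paper shows that for the usual measures of average error the menu can be reduced to weighted means, at the cost of a constant factor. It also says exactly which measures of error allow this reduction.

\paragraph{Overview of the analysis and contributions.}
We model a release as a continuous map from completions of the interval data to $\R^k$. We judge it by the largest radius of the identification regions it can produce. Our main result, Theorem~\ref{thm:main}, states that slightly more than $k$ cross moments match every such release up to a constant. The constant does not depend on the number of regressors, on their distribution, or on the intervals. It depends on the loss through one number, the cotype-2 constant, which is at most $\sqrt{\pi/2}$ for quadratic and absolute losses in every dimension.

Theorem~\ref{thm:converse} is the converse. If the cotype-2 constant is large, there is a regression in which nonlinear statistics beat all moment restrictions by a proportionally large factor. The dividing line separates two common ways of reading an identification region. Moments are nearly optimal for the average error across coefficients, and they can be nearly useless for the largest error.

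We then turn to the custodian's decision. For quadratic loss, Theorem~\ref{thm:rule} gives an explicit rule with small constants: publish the leading principal components of the coefficient vector after a particular reweighting of the respondents. Corollary~\ref{cor:risk} replaces the number of published statistics by the number of respondents they expose. It shows that cross moments attain the frontier between exposure and identifying power up to constants.

\paragraph{Related literature.}
Regression with interval data goes back to \citet{ManskiTamer2002}. The sharp region for the best linear predictor (BLP) is due to \citet{BM2008}; see also \citet{BMM2012}. We adopt the restricted selection sets of \citet{BMR2026}. They take the disclosed statistics as given, as do \citet{Iwasawa2026} in their bounds for regressions on disclosed quantiles. The design of \emph{noisy} releases is the subject of a large literature on differential privacy, including \citet{NTZ2013} and \citet{AbowdSchmutte2019}, and \citet{KN2021} study its consequences for identification. Our releases are exact. Our question also differs from the near-optimality of affine estimators in \citet{Donoho1994}, where the observations are fixed and linear. Here the observations themselves are chosen.

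In approximation theory our criterion is the radius of information \citep{TWW1988}, and its optimum over continuous releases is a version of the manifold width of \citet{DHM1989}. For general symmetric convex sets, the known comparisons between linear and continuous information lose a factor of order $k$, or $\sqrt k$ for Euclidean loss \citep{KNU2024,Ullrich2026}. Sharp results exist for special sets, such as cubes in $\ell_q$ norms and Sobolev balls \citep{Khodulev1989,Siegel2024}. Interval-outcome regions are zonoids, that is, limits of linear images of cubes. To our knowledge, neither the dimension-free comparison for all zonoids nor its converse was known.

The proofs borrow several ideas. Applying the Borsuk--Ulam theorem to a sphere that has been clipped into the cube follows \citet{Siegel2024}. Bounding linear widths by volumes or covering numbers under type and cotype conditions is the theme of \citet{MilmanPisier1986}, \citet{GKS1987} and \citet{PT1989}. Our treatment of low-dimensional regions is an application of that method. The main additional step is an interpolation inequality, Lemma~\ref{lem:interp}, which removes the dependence on dimension. The weights in Theorem~\ref{thm:rule} extend those of \citet{Lewis1978}; see \citet{LiNeykov2026} for another convex relaxation of linear widths. The example in Section~\ref{sec:illustration} combines thresholding, which is standard in nonlinear approximation \citep{DKLT1993}, with a Gaussian version of the $L^1$ rigidity of independent variables studied by \citet{Malykhin2024}.

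\paragraph{Roadmap.}
Section~\ref{sec:results} states the results. Section~\ref{sec:illustration} works through a regression in which moments fail, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:background} states the classical theorems we use. All proofs are in Appendix~\ref{app:proofs}.

\section{Results}\label{sec:results}

On a probability space $(\Omega,\mathcal F,\PP)$, a latent outcome $y^*$ lies almost surely in an observed interval $Y=[y_L,y_U]$. The covariates are $x\in\R^d$, and $\tilde x=(1,x')'$. Let $\xi$ collect all observed variables, including any that are excluded from the regression. We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}[Regularity]\label{as:main}
$\E|\tilde x|^2<\infty$, $\E[|\tilde x|(|y_L|+|y_U|)]<\infty$, and $Q=\E[\tilde x\tilde x']$ is nonsingular.
\end{assumption}

Let $\Sel^1(Y)$ be the set of random variables $y$ with $y_L\le y\le y_U$ almost surely. Put $\Delta=y_U-y_L$ and $y_M=(y_L+y_U)/2$. Every selection has the form $y_t=y_M+t\Delta/2$ for a measurable $t:\Omega\to[-1,1]$. Its BLP coefficient is
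\begin{equation}\label{eq:theta}
\theta(y_t)=Q^{-1}\E[\tilde x y_t]=\theta_M+\E[zt],
\qquad z=\tfrac12\Delta\,Q^{-1}\tilde x,\qquad \theta_M=\theta(y_M).
\end{equation}
The unconstrained sharp region is $\Theta^I=\{\theta(y):y\in\Sel^1(Y)\}$. It is compact and convex.

\begin{definition}[Release]
A \emph{release of size $k$} is a map $T:\Sel^1(Y)\to\R^k$ such that $t\mapsto T(y_t)$ is continuous under uniform convergence. It is \emph{linear} if $T(y)=\E[(M\tilde x)y]$ for a $k\times(d+1)$ matrix $M$.
\end{definition}

The definition covers weighted means and moments of dominated continuous transformations. It covers quantiles when the interval widths are bounded, and the Gini coefficient when $\E[y_L]>0$. It also covers any $k$ continuous functions of any number of these. Some regularity is unavoidable, since otherwise the digits of all coefficients could be interleaved into one number.

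A researcher who knows the map $T$ and learns that $T(y^*)=\kappa$ obtains the sharp region
\[
\Theta^I_T(\kappa)=\{\theta(y):y\in\Sel^1(Y),\ T(y)=\kappa\}.
\]
For a linear release this is $\Theta^I\cap\{\theta:MQ\theta=\kappa\}$. Thus linear releases are collections of hyperplane restrictions of the kind that a known mean produces.

A \emph{loss} is a seminorm $\|\cdot\|$ on $\R^{d+1}$. The radius of a set $S$ is $\rad S=\inf_{\hat\theta}\sup_{\theta\in S}\|\theta-\hat\theta\|$, the smallest error that a point estimate can guarantee. Define
\[
\RR(T)=\sup_{\kappa}\ \rad\Theta^I_T(\kappa),
\]
where $\kappa$ ranges over the values of $T$. Let $\RR_k$ be the infimum of $\RR(T)$ over all releases of size $k$, and let $\RL_k$ be the infimum over linear ones. Clearly $\RR_k\le\RL_k$.

\subsection{The Value of an Arbitrary Statistic}

The comparison in the other direction depends on one feature of the loss.

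\begin{definition}[Cotype]
The \emph{cotype-2 constant} $C_2$ of a seminorm is the smallest $C\ge1$ such that
\[
\sum_i\|u_i\|^2\le C^2\,\E\Bigl\|\sum_i\gamma_iu_i\Bigr\|^2
\]
for all finite families of vectors $u_i$, where the $\gamma_i$ are independent standard normal.
\end{definition}

A small constant means that independent errors accumulate in the loss at least as fast as they do in a variance. Every quadratic loss has $C_2=1$. More generally, suppose users care about contrasts $r'\theta$, where $r$ has a distribution $H$ with finite $q$th moment. The loss
\begin{equation}\label{eq:lq}
\|\theta\|=\Bigl(\int|r'\theta|^q\,dH(r)\Bigr)^{1/q},\qquad 1\le q\le2,
\end{equation}
has $C_2\le\sqrt{\pi/2}$ by Minkowski's inequality, whatever $H$ and $d$ are. Examples are the mean absolute error of the coefficients and the mean absolute or root-mean-square error of the fitted values. By contrast, the constant of $\max_j|\theta_j|$ grows like $\sqrt{d/\log d}$.

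\begin{theorem}[Near-optimality of linear moments]\label{thm:main}
There is an absolute constant $c_1$ such that, under Assumption~\ref{as:main}, for every loss and all integers $k,j\ge1$,
\[
\RL_{k+2j}\ \le\ (2C_2)^{c_1(1+k/j)}\ \RR_k .
\]
\end{theorem}

Take $j=\lceil\varepsilon k/2\rceil$ and any loss of the form \eqref{eq:lq}. A custodian who may publish a fraction $\varepsilon$ more numbers then loses only a factor depending on $\varepsilon$ by publishing cross moments. The weights $M\tilde x$ can be chosen from the public data alone. Read in the other direction, the theorem bounds the identifying value of every statistic, including those whose regions cannot be computed, by that of hyperplane restrictions.

The proof has two steps. If the dimension of $\Theta^I$ is comparable to $k$, a volume argument produces two distant selections that the release cannot tell apart. The second step shows that a region which some release of size $k$ makes small must lie close to a subspace of dimension comparable to $k$. Both steps use the fact that outcomes vary freely and separately within their intervals.

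\begin{remark}[Other targets]
The proof uses only that $\theta(y)=\E[sy]$ for an observed vector $s$ with $\E[|s|(|y_L|+|y_U|)]<\infty$. It therefore covers linear instrumental-variable estimands and the stacked coefficients of any finite list of regressions, with linear releases $\E[(Ms)y]$.
\end{remark}

\subsection{Information on \texorpdfstring{$\E[g(y^*,\xi)]$}{E[g(y*,xi)]}}

The criterion $\RR(T)$ is a worst case over the confidential data. For moment restrictions there is also a lower bound at the actual data, provided the observed variables do not determine the outcome. Write $y^*=y_{t^*}$.

\begin{assumption}[Residual variation]\label{as:noise}
There is a measure $\nu$ on $[-1,1]$, symmetric about zero, such that $\PP(t^*\in\cdot\mid\xi)\ge\nu$ almost surely. The probability space carries a uniform variable independent of $\xi$.
\end{assumption}

Let $\eta=\int|u|\,d\nu(u)$. If $y^*$ is conditionally uniform on its interval, we may take $\eta=1/2$. For a measurable $g$ with values in $\R^k$ and $\E|g(y^*,\xi)|<\infty$, define
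\[
\Theta^I_g=\{\theta(y):y\in\Sel^1(Y),\ \E[g(y,\xi)]=\E[g(y^*,\xi)]\}.
\]

\begin{proposition}[General moment restrictions]\label{prop:moments}
Under Assumptions~\ref{as:main} and~\ref{as:noise}, for every such $g$ there is an integrable $\R^k$-valued $h=h(\xi)$ with
\begin{equation}\label{eq:contain}
\Theta^I_g\ \supseteq\ \theta(y^*)+\eta\,\{\E[zt]:|t|\le1,\ \E[ht]=0\}.
\end{equation}
Consequently $\rad\Theta^I_g\ge\eta\RR_k/2$ for every loss.
\end{proposition}

The function $g$ may be discontinuous, and it may be chosen with full knowledge of the distribution of $y^*$. The proposition therefore applies to the estimating equations behind a published quantile regression or likelihood estimate, evaluated at the published value.

\subsection{Losses for Which Moments Are Not Enough}

Fix a norm $\|\cdot\|_0$ on $\R^p$. Suppose that user $i$ cares about a vector of contrasts $G_i\theta\in\R^p$ and measures errors by $\|\cdot\|_0$, and that the custodian averages squared errors over $J$ users. We say that the resulting loss
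\begin{equation}\label{eq:generated}
\|\theta\|=\Bigl(\frac1J\sum_{i=1}^J\|G_i\theta\|_0^2\Bigr)^{1/2}
\end{equation}
is \emph{generated} by $\|\cdot\|_0$. Its cotype-2 constant is at most that of $\|\cdot\|_0$.

By the \emph{Gaussian design} we mean $\xi=x\sim N(0,I_d)$ and $Y=[-1,1]$, with $y^*=\sign(2U-1)$ for a uniform $U$ on $[0,1]$ independent of $x$. It satisfies Assumption~\ref{as:noise} with $\eta=1$.

\begin{theorem}[Necessity of cotype 2]\label{thm:converse}
There is an absolute constant $c_2$ with the following property. Let $\|\cdot\|_0$ have cotype-2 constant $C_2$, and let $\lambda\ge1$ be an integer. There are $d$, $k$ and a loss generated by $\|\cdot\|_0$ such that, in the Gaussian design,
\[
\RR_k\le\frac{c_2\sqrt\lambda}{C_2},
\qquad\text{while}\qquad
\rad\Theta^I_g\ge\frac13
\]
for every moment function $g$ with $\lambda k$ components.
\end{theorem}

\begin{corollary}[Characterization]\label{cor:char}
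Let $\Gamma$ be the smallest number such that $\RL_{3k}\le\Gamma\RR_k$ for all $k$, all designs satisfying Assumption~\ref{as:main}, and all losses generated by $\|\cdot\|_0$. Then
\[
\frac{C_2}{6c_2}\ \le\ \Gamma\ \le\ (2C_2)^{2c_1}.
\]
\end{corollary}

Linear releases are thus uniformly near-optimal for the losses generated by a family of norms if and only if the cotype-2 constants of the family are bounded. When they are not, neither nonlinear transformations nor a constant multiple of additional moments closes the gap.

\subsection{Choosing the Moments}

The constant in Theorem~\ref{thm:main} is large, and its proof does not give a practical rule. For quadratic loss we can do better on both counts. Consider a file of $n$ equally weighted respondents, so that
\[
\theta(y_t)=\theta_M+\sum_{i=1}^nt_iz_i,\qquad z_i=\frac{\Delta_i}{2n}\,Q^{-1}\tilde x_i .
\]
Let the loss be Euclidean. For the loss $|G\theta|$, replace $\theta$ and $z_i$ by $G\theta$ and $Gz_i$. Ignore respondents with $z_i=0$. Fix $m\ge2$ and suppose that the $z_i$ span at least $m$ dimensions, since otherwise $m-1$ moments give radius zero.

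For positive weights $w_i$ summing to one, let $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$ be the eigenvalues of
\[
S(w)=\sum_i\frac{z_iz_i'}{w_i}.
\]

\begin{theorem}[Reweighted principal components]\label{thm:rule}
The product $\lambda_1(w)\cdots\lambda_m(w)$ is convex in $w$ and has a minimizer $w^*$. Let $T^*$ be the linear release that reports the inner products of $\theta(y)$ with the $m-1$ leading eigenvectors of $S(w^*)$. Then, for all $1\le k<m$ and $b>0$,
\[
\RR(T^*)\le\sqrt{\lambda_m(w^*)},
\qquad
\RR_k\ge\frac{2\Phi(b)-1-\sqrt{k/m}}{b}\,\sqrt{\lambda_m(w^*)},
\]
where $\Phi$ is the standard normal distribution function. In particular, $\RR(T^*)\le8.1\,\RR_k$ if $m=2k$, and $\RR(T^*)\le4.1\,\RR_k$ if $m=4k$.
\end{theorem}

The factor tends to $\sqrt{\pi/2}\approx1.25$ as $m/k\to\infty$. The program involves only covariates and interval widths, so solving it discloses nothing. Its solution supplies both a release and a numerical bound on what any competing release could achieve.

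\subsection{Disclosure Risk}

So far the cost of a release has been its size. In a finite file, size can be replaced by a measure of risk. Suppose all $\Delta_i>0$. Let $T$ have any finite number of components, and let it be infinitely differentiable in the interior of $\prod_i[y_{L,i},y_{U,i}]$. For example, $T$ could be an entire file of fitted outcomes.

Define the \emph{exposure} of $T$ as the maximal rank of its Jacobian. By the constant rank theorem, this is the size of the largest group whose outcomes are, at some data, locally determined by $T$ and the outcomes of everyone else. A linear release of size $m$ has exposure at most $m$.

\begin{corollary}[Exposure and identifying power]\label{cor:risk}
If $T$ has exposure at most $k$, where $k\ge1$, then
\[
\RL_{4k+1}\le2(2C_2)^{4c_1}\,\RR(T).
\]
\end{corollary}

For the losses \eqref{eq:lq}, no smooth exact release improves on cross moments by more than constant factors in exposure and radius.

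\section{Illustration}\label{sec:illustration}

Applied work usually reports one interval per coefficient. The Gaussian design shows how different the custodian's problem is under that convention. Here $Q$ is the identity, the slopes are $\theta_j(y)=\E[x_jy]$, and the unconstrained interval for each slope has breadth $2\sqrt{2/\pi}$.

\begin{proposition}[Coordinate bounds]\label{prop:coord}
In the Gaussian design the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $g$ be any moment function with $k\le d$ components. The breadths of $\Theta^I_g$ in the $d$ slope directions average at least
\[
1-c_3\sqrt{(k/d)\log(ed/k)}
\]
times the unconstrained breadth, where $c_3$ is an absolute constant.
\item For even $k$ there is a release of size $k$ under which, whatever the confidential data, the breadth for every slope is at most $\sqrt{2/k}$ times the unconstrained breadth. Its radius in the $\ell_q$ norm of the slopes is at most $(2/k)^{1/2-1/q}$ for $2<q\le\infty$.
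\end{enumerate}
\end{proposition}

Consider a budget of $200$ numbers. As $d$ grows, the share of the average breadth removed by the best $200$ moments tends to zero. The release in part (ii) removes at least $90$ percent of every breadth, for every $d$. It encodes the few large coefficients, and in doing so reveals that all the others are small. Together with Theorem~\ref{thm:main}, the proposition shows that linear moments are uniformly near-optimal for $\ell_q$ loss exactly when $q\le2$.

\section{Conclusion}\label{sec:conclusion}

The hyperplane restrictions studied by \citet{BMR2026} are the simplest auxiliary information a custodian can supply. Under quadratic or absolute loss, well-chosen restrictions of this kind are also nearly the most valuable exact information of a given size. Cotype 2 is the precise condition behind this conclusion. A custodian whose users care about average error can publish weighted means. One whose users care about every coordinate bound may need statistics of a different kind.

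The results have limits. The comparison with arbitrary statistics is a worst case over the confidential data, and only the comparison with moment restrictions holds at a given distribution. We do not know whether the additional $2j$ moments in Theorem~\ref{thm:main} are necessary, and the exponent in Corollary~\ref{cor:char} is unlikely to be sharp. When cotype 2 fails, we have shown that moments can be poor but have not found the best release for every design. Finally, we treat covariates as exactly observed and do not study noisy releases or sampling error.

\appendix
\section{Background Results}\label{app:background}

Throughout the appendices, $X$ is a finite-dimensional normed space with cotype-2 constant $C_2$. The letter $c$ denotes a positive absolute constant, and $C$ denotes a constant between $1$ and $(2C_2)^c$. Both may change from line to line.\footnote{Some sources define cotype with random signs in place of normal variables. Each version of the constant is bounded by a multiple of a fixed power of the other, so the statements below are unaffected.} Ellipsoids are centered at zero, and $G^\circ$ is the polar of $G$. For a linear map $B:\R^n\to X$ we put $\|B\|=\max_{t\in[-1,1]^n}\|Bt\|$. For positive weights $w_i$ summing to one we put $\|t\|_{q,w}=(\sum_iw_i|t_i|^q)^{1/q}$.

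\subsection{Factorization and extension}

\begin{theorem}[Maurey]\label{thm:maurey}
Let $B:\R^n\to X$ be linear.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are weights $w$ such that $\|Bt\|\le C\|B\|\,\|t\|_{2,w}$ for all $t$.
\item Let $w$ be any weights. If $\|Bt\|\le\rho\|t\|_{4,w}$ on a subspace, then some linear $\tilde B:\R^n\to X$ agrees with $B$ on that subspace and satisfies $\|\tilde Bt\|\le C\rho\|t\|_{4,w}$ on $\R^n$.
\end{enumerate}
\end{theorem}

Part (i) is the Pietsch form of the fact that operators from $\ell_\infty^n$ to a space of cotype 2 are 2-summing. Part (ii) is Maurey's extension theorem for $L^4$, which has type 2. See \citet[Chapters 11 and 12]{DJT1995}.

\subsection{Volumes and sections}

\begin{theorem}\label{thm:volume}
\begin{enumerate}[label=\textup{(\roman*)}]
\item The unit ball $D$ of any $p$-dimensional subspace of $X$ contains an ellipsoid $\mathcal E$ with $\vol D\le C^p\vol\mathcal E$.
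\item Let $D\subset\R^p$ be a symmetric convex body containing an ellipsoid $\mathcal E$ with $\vol D\le v^p\vol\mathcal E$. For $1\le j<p$ there is a subspace $V$ of codimension $j$ with $D\cap V\subseteq(cv)^{p/j}\mathcal E$.
\item For a symmetric convex body $G\subset\R^p$, the product $\vol G\cdot\vol G^\circ$ is at most its value for the Euclidean ball.
\item For every linear $A:\R^p\to X$ and $k\ge1$ there is a subspace $V\subseteq X$ of dimension at most $k$ with $\dist(Au,V)\le ck^{-1/2}(\E\|A\gamma\|^2)^{1/2}|u|$ for all $u$, where $\gamma\sim N(0,I_p)$.
\end{enumerate}
\end{theorem}

These are, in order, the theorem of \citet{BourgainMilman1987}, Szarek's volume ratio theorem, the Blaschke--Santal\'o inequality, and the theorem of \citet{PT1986}. See \citet[Chapters 5--7 and 10]{Pisier1989}.

\subsection{Fibers of continuous maps}

\begin{theorem}\label{thm:topology}
\begin{enumerate}[label=\textup{(\roman*)}]
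\item Every odd continuous map from the unit sphere of $\R^{k+1}$ to $\R^k$ has a zero.
\item Let $f:\R^p\to\R^k$ be continuous, with $k\le p$. Some fiber $Z$ of $f$ satisfies $\PP(\dist(\gamma,Z)\le s)\ge\PP(|\tilde\gamma|\le s)$ for all $s>0$, where $\gamma\sim N(0,I_p)$ and $\tilde\gamma\sim N(0,I_k)$. In particular $\E\dist(\gamma,Z)^2\le k$.
\item If an infinitely differentiable map from an open subset of $\R^n$ to $\R^N$ has Jacobian of rank at most $k$ everywhere, then the image of each compact subset admits a continuous injection into $\R^{2k+1}$.
\end{enumerate}
\end{theorem}

Part (i) is the Borsuk--Ulam theorem. Part (ii) is the Gaussian waist inequality of \citet{Gromov2003}; see also \citet{Klartag2017}. In part (iii), the image has $(k+1)$-dimensional Hausdorff measure zero by \citet[3.4.3]{Federer1969}. It therefore has topological dimension at most $k$ and embeds in $\R^{2k+1}$ \citep[Chapters V and VII]{HW1941}.

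\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

For a linear map $A:\R^n\to X$ define
\[
a_r(A)=\min_{\operatorname{rank}L\le r}\|A-L\|,
\qquad
b_k(A)=\inf_F\ \max\{\|At\|:t\in[-1,1]^n,\ F(t)=0\},
\]
where $F$ ranges over odd continuous maps $[-1,1]^n\to\R^k$. Both quantities change by at most $\|A-\tilde A\|$ when $A$ is replaced by $\tilde A$. If $L$ has rank at most $r$, then
\begin{equation}\label{eq:subadd}
a_{r+s}(A)\le a_s(A-L),\qquad b_{k+r}(A-L)\le b_k(A).
\end{equation}
The second inequality follows by appending the coordinates of $Lt$ to $F$. We first bound $a_{k+2j}(A)$ by a multiple of $b_k(A)$, and then translate this into a statement about releases.

\begin{lemma}[From volumes to zeros]\label{lem:core}
Let $\mathcal C\subset\R^n$ be compact, convex and symmetric. Let $L:\R^n\to\R^p$ be linear, and suppose $G=L\mathcal C$ has nonempty interior. Let $N$ be a norm on $\R^p$ with unit ball $D$. Let $\mathcal E_1\supseteq G$ and $\mathcal E_2\subseteq D$ be ellipsoids, with norms $|\cdot|_1$ and $|\cdot|_2$, such that
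\[
\vol G^\circ\le v_1^p\vol\mathcal E_1^\circ,\qquad \vol D\le v_2^p\vol\mathcal E_2 .
\]
Suppose $|u|_2\ge\sigma|u|_1$ on a subspace $H$ of dimension $k+2j+1$, where $j\ge1$. Then every odd continuous $F:\mathcal C\to\R^k$ has a zero $t$ with
\[
N(Lt)\ge\tfrac12(cv_1v_2)^{-p/j}\sigma .
\]
\end{lemma}

\begin{proof}
Identify $\R^p$ with its dual through the inner product of $\mathcal E_1$. Then $G^\circ$ contains $\mathcal E_1$ and is the unit ball of the support function $h_G$. Put $\delta_i=(cv_i)^{-p/j}$. By Theorem~\ref{thm:volume}(ii) there are subspaces $V_1,V_2$ of codimension $j$ with
\[
h_G(u)\ge\delta_1|u|_1\ \text{ on }V_1,\qquad N(u)\ge\delta_2|u|_2\ \text{ on }V_2 .
\]
Let $\mathbb S=\{u\in V_1:|u|_1=1\}$. For each $u\in\mathbb S$ some $t\in\mathcal C$ satisfies $\langle u,Lt\rangle>\delta_1/2$, and the same $t$ works near $u$. A partition of unity therefore gives a continuous $t_0:\mathbb S\to\mathcal C$ with $\langle u,Lt_0(u)\rangle>\delta_1/2$. The map $t(u)=(t_0(u)-t_0(-u))/2$ is odd, takes values in $\mathcal C$, and satisfies the same inequality. Hence $|Lt(u)|_1>\delta_1/2$ on $\mathbb S$.

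The requirements $F(t(u))=0$, $Lt(u)\in V_2$ and $Lt(u)\in H$ amount to
\[
k+j+(p-k-2j-1)=p-j-1
\]
odd continuous equations on the sphere of a $(p-j)$-dimensional space. By Theorem~\ref{thm:topology}(i) they have a common solution. At that solution,
$N(Lt)\ge\delta_2|Lt|_2\ge\delta_2\sigma|Lt|_1\ge\delta_1\delta_2\sigma/2$.
\end{proof}

\begin{lemma}[Maps of small rank]\label{lem:rank}
If $L:\R^n\to X$ has rank at most $m$, then $a_{k+2j}(L)\le C^{m/j}\,b_k(L)$.
\end{lemma}

\begin{proof}
Let $r=k+2j$ and $p=\operatorname{rank}L$. We may assume $p>r$. Work in the range of $L$, with the norm of $X$ and unit ball $D$, and put $G=L[-1,1]^n$. The polar $G^\circ$ is the unit ball of $f\mapsto\sum_i|f(Le_i)|$, where the $e_i$ are the coordinate vectors. This norm has cotype-2 constant at most $\sqrt{\pi/2}$. Theorem~\ref{thm:volume}(i), applied to $G^\circ$ and to $D$, gives ellipsoids as in Lemma~\ref{lem:core} with $v_1\le c$ and $v_2\le C$.

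Choose coordinates with $|u|_1^2=\sum u_i^2$ and $|u|_2^2=\sum\sigma_i^2u_i^2$, where $\sigma_1\ge\dots\ge\sigma_p>0$. Let $P$ be the projection onto the first $r$ coordinates. For $t\in[-1,1]^n$,
\[
\|Lt-PLt\|\le|Lt-PLt|_2\le\sigma_{r+1}|Lt|_1\le\sigma_{r+1},
\]
so $a_r(L)\le\sigma_{r+1}$. Lemma~\ref{lem:core}, with $H$ spanned by the first $r+1$ coordinates, gives $b_k(L)\ge C^{-m/j}\sigma_{r+1}$.
\end{proof}

The next lemma places no restriction on the rank.

\begin{lemma}[Interpolation]\label{lem:interp}
For every linear $B:\R^n\to X$ and $k\ge1$,
\[
a_{6k+6}(B)\le C\,\|B\|^{5/6}\,b_k(B)^{1/6}.
\]
\end{lemma}

\begin{proof}
Put $p=3k+3$ and assume $a_{2p}(B)>0$. By Theorem~\ref{thm:maurey}(i) there are weights $w$ with
\begin{equation}\label{eq:pietsch}
\|Bt\|\le\Lambda\|t\|_{2,w},\qquad\Lambda=C\|B\| .
\end{equation}

\smallskip\noindent\textbf{Step 1: a triangular system.}
For $\rho=a_{2p}(B)/C$ with $C$ large enough, every subspace of $\R^n$ of codimension at most $2p$ contains a vector with $\|t\|_{4,w}=1$ and $\|Bt\|\ge\rho$. Otherwise Theorem~\ref{thm:maurey}(ii) would give a map $\tilde B$ that agrees with $B$ on the subspace and has $\|\tilde B\|<a_{2p}(B)$, because $\|t\|_{4,w}\le1$ on the cube. This is impossible, since $B-\tilde B$ has rank at most $2p$.

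We can therefore choose successively $t^1,\dots,t^p\in\R^n$ and norm-one functionals $f_1,\dots,f_p$ on $X$ such that
\[
\|t^l\|_{4,w}=1,\qquad f_l(Bt^l)\ge\rho,\qquad
f_i(Bt^l)=0\ \text{ and }\ \langle t^i,t^l\rangle_w=0\quad\text{for }i<l .
\]
Here $\langle\cdot,\cdot\rangle_w$ is the inner product of $\|\cdot\|_{2,w}$, and each choice is subject to fewer than $2p$ linear constraints. For $u\in\R^p$ put $\tau u=\sum_lu_lt^l$. Orthogonality gives $\|\tau u\|_{2,w}\le|u|$. The matrix $M=(f_i(Bt^l))_{i,l}$ is triangular, so $|\det M|\ge\rho^p$.

\smallskip\noindent\textbf{Step 2: two volume bounds.}
Let $\mathcal B$ be the Euclidean unit ball of $\R^p$. Since $M$ is invertible, $N(u)=\|B\tau u\|/\Lambda$ is a norm, isometric to that of a subspace of $X$. By \eqref{eq:pietsch}, its unit ball $D$ contains $\mathcal B$. Theorem~\ref{thm:volume}(i) gives a matrix $S$ with $S\mathcal B\subseteq D$ and $\vol D\le C^p|\det S|\vol\mathcal B$. Every coordinate of $Mu$ is at most $\Lambda$ in absolute value for $u\in D$, so the rows of $MS$ have length at most $\Lambda$. Hadamard's inequality yields $|\det S|\le(\Lambda/\rho)^p$. Hence
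\[
\vol D\le(C\Lambda/\rho)^p\vol\mathcal B .
\]

Next let $G=\{u\in\mathcal B:\|\tau u\|_{4,w}\le2\}$. If $u$ is uniform on $\mathcal B$, then $\E\langle u,a\rangle^4\le3|a|^4/p^2$ for every $a\in\R^p$. Therefore
\[
\E\|\tau u\|_{4,w}^4\le\frac3{p^2}\sum_iw_i\Bigl(\sum_l(t^l_i)^2\Bigr)^2\le\frac3p\sum_l\|t^l\|_{4,w}^4=3 .
\]
Markov's inequality gives $\vol G\ge\frac{13}{16}\vol\mathcal B$. By Theorem~\ref{thm:volume}(iii), $\vol G^\circ\le2\vol\mathcal B$.

\smallskip\noindent\textbf{Step 3: clipping into the cube.}
Apply Lemma~\ref{lem:core} with $\mathcal C=G$, $L$ the identity, $\mathcal E_1=\mathcal E_2=\mathcal B$, $j=k+1$, $H=\R^p$ and $\sigma=1$. Since $p/j=3$, every odd continuous map $G\to\R^k$ has a zero $u$ with
\[
N(u)\ge\delta:=C^{-1}(\rho/\Lambda)^3 .
\]
Let $\varphi(s)=\max\{-1,\min\{s,1\}\}$ act on vectors coordinatewise, and put $\beta=\delta/2$. Given an odd continuous $F:[-1,1]^n\to\R^k$, take such a zero $u$ of the map $u\mapsto F(\varphi(\beta\tau u))$, and let $t=\varphi(\beta\tau u)$. Since $|\varphi(s)-s|\le s^2/4$ and $u\in G$,
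\[
\|t-\beta\tau u\|_{2,w}\le\tfrac14\beta^2\|\tau u\|_{4,w}^2\le\beta^2 .
\]
Thus $t$ is a zero of $F$ in the cube, and \eqref{eq:pietsch} gives $\|Bt\|\ge\Lambda(\beta\delta-\beta^2)=\Lambda\delta^2/4$. It follows that $b_k(B)\ge C^{-1}\rho^6/\Lambda^5$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:operator}
For every linear $A:\R^n\to X$ and $k,j\ge1$, we have $a_{k+2j}(A)\le C^{1+k/j}\,b_k(A)$.
\end{lemma}

\begin{proof}
Put $r=k+2j$, $a=a_r(A)$ and $b=b_k(A)$. We may assume $b<a$. Let $m=r+6(k+r)+6$, so that $m/j\le20(1+k/j)$.

Choose $L$ of rank at most $r$ with $\|A-L\|=a$. By \eqref{eq:subadd} and Lemma~\ref{lem:interp}, applied to $A-L$ with $k+r$ in place of $k$,
\[
a_m(A)\le Ca^{5/6}b^{1/6}.
\]
Now choose $\tilde L$ of rank at most $m$ with $\|A-\tilde L\|=a_m(A)$. By Lemma~\ref{lem:rank},
\[
a\le a_r(\tilde L)+a_m(A)\le C^{m/j}\bigl(b+a_m(A)\bigr)+a_m(A).
\]
Since $b\le a^{5/6}b^{1/6}$, the two displays give $a\le C^{1+k/j}a^{5/6}b^{1/6}$. Divide by $a^{5/6}$ and take sixth powers.
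\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be the quotient of $\R^{d+1}$ by the null space of the loss, and write $[\theta]$ for the class of $\theta$. Let $K=\Theta^I-\theta_M$, and assume $K\neq\{0\}$. By \eqref{eq:theta}, $K$ has support function $r\mapsto\E|r'z|$.

For a finite partition $\mathcal P=\{\Omega_1,\dots,\Omega_n\}$, restricting $t$ to be constant on cells gives a convex subset $K_{\mathcal P}$ of $K$ with support function $r\mapsto\E|r'\E[z\mid\mathcal P]|$. We can make $\E|z-\E[z\mid\mathcal P]|$ arbitrarily small, and the support function of $K$ is bounded away from zero on the unit sphere of the span of $K$. Hence some partition has $K\subseteq2K_{\mathcal P}$. Fix it, identify $t\in[-1,1]^n$ with the corresponding step function, and define
\[
At=\sum_it_i\bigl[\E[z\1_{\Omega_i}]\bigr]\in X .
\]

\smallskip\noindent\textbf{Arbitrary releases.}
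For a release $T$ of size $k$, the map $F(t)=T(y_t)-T(y_{-t})$ is odd and continuous on the cube. If $F(t)=0$, the points $\theta_M\pm\E[zt]$ lie in the same region, whose radius is then at least $\|At\|$. Thus $b_k(A)\le\RR_k$.

\smallskip\noindent\textbf{Linear releases.}
Let $r=k+2j$ and choose $L$ of rank at most $r$ with $\|A-L\|=a_r(A)$. By Theorem~\ref{thm:maurey}(i), $(A-L)[-1,1]^n$ lies in a possibly degenerate ellipsoid whose points have norm at most $Ca_r(A)$. For $\varepsilon>0$, enlarge it to a nondegenerate ellipsoid $\mathcal E$ whose points have norm at most $Ca_r(A)+\varepsilon$.

Let $P$ be the projection of $X$ onto the range of $L$ that is orthogonal for the inner product of $\mathcal E$. The coordinates of $P[\theta(y)]$ are at most $r$ linear functions of $\E[\tilde xy]$, so they form a linear release. Since $(I-P)A=(I-P)(A-L)$, every selection satisfies
\[
[\theta(y)]-P[\theta(y)]-(I-P)[\theta_M]\ \in\ 2(I-P)\mathcal E\ \subseteq\ 2\mathcal E .
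\]
Letting $\varepsilon\to0$ gives $\RL_r\le2Ca_r(A)$. Lemma~\ref{lem:operator} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}

\begin{proof}
Define
\[
h(\xi)=\int g(y_M+u\Delta/2,\xi)\sign(u)\,d\nu(u).
\]
Assumption~\ref{as:noise} gives $\E|h|\le\E|g(y^*,\xi)|$, and symmetry of $\nu$ gives $h=0$ on $\{\Delta=0\}$. Let $|t|\le1$ and $\E[ht]=0$. Replacing $t$ by $\E[t\mid\xi]$ changes neither $\E[ht]$ nor $\E[zt]$, so take $t=t(\xi)$. The kernel
\[
\PP(t^*\in du\mid\xi)+t(\xi)\sign(u)\,\nu(du)
\]
has total mass one and lies between zero and $2\PP(t^*\in du\mid\xi)$. Use the independent uniform variable to construct $\tilde t$ with this conditional law. Then
\[
\E[g(y_{\tilde t},\xi)]=\E[g(y^*,\xi)]+\E[ht]=\E[g(y^*,\xi)],
\qquad
\theta(y_{\tilde t})=\theta(y^*)+\eta\,\E[zt].
\]
This proves \eqref{eq:contain}.

Let $\rho$ be the supremum of the loss over the symmetric set in braces in \eqref{eq:contain}. Then $\rad\Theta^I_g\ge\eta\rho$. The map $y_t\mapsto\E[ht]$ is a well-defined release of size $k$. If $t_1$ and $t_2$ give it the same value, then $(t_1-t_2)/2$ is admissible in \eqref{eq:contain}. Its regions therefore have diameter at most $2\rho$, and $\RR_k\le2\rho$.
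\end{proof}

\subsection{Proof of Proposition~\ref{prop:coord}}

\begin{proof}
(i) In the Gaussian design $z=\tilde x$ and $\eta=1$. By \eqref{eq:contain} and the Hahn--Banach theorem, half the breadth for slope $j$ is at least
\[
\sup\{\E[x_jt]:|t|\le1,\ \E[ht]=0\}=\min_{a\in\R^k}\E|x_j-a'h| .
\]
Let $a_j$ attain the minimum. The random vector $(a_j'h)_{j\le d}$ lies in a fixed subspace $W\subseteq\R^d$ of dimension at most $k$. With $\|u\|_*=d^{-1}\sum_j|u_j|$, the average half-breadth is therefore at least $\E\min_{u\in W}\|x-u\|_*$.

Let $\varepsilon=\sqrt{k/d}$, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\{u\in W:\|u\|_*\le4\}$ that contains zero. It has at most $(1+8/\varepsilon)^k$ elements. If $\|x\|_*\le2$, a nearest point of $W$ has norm at most $4$. Since $0\in\mathcal N$, in all cases
\[
\min_{u\in W}\|x-u\|_*\ \ge\ \min_{u\in\mathcal N}\|x-u\|_*-\varepsilon-\|x\|_*\1\{\|x\|_*>2\}.
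\]
Each function $x\mapsto\|x-u\|_*$ is $d^{-1/2}$-Lipschitz and has mean at least $\sqrt{2/\pi}$. By Gaussian concentration, the minimum over $\mathcal N$ has mean at least $\sqrt{2/\pi}-\sqrt{2\log|\mathcal N|/d}$. Also $\E\|x\|_*^2\le1$ and $\PP(\|x\|_*>2)\le e^{-d/2}$, so the last term has mean at most $e^{-d/4}$. Each of the three errors is at most $c\sqrt{(k/d)\log(ed/k)}$.

(ii) For $r\in\R^d$ we have $|\E[r'x\,y]|\le|r|\sqrt{2/\pi}$, so the slope vector has length at most $\sqrt{2/\pi}$. Put $s=\sqrt{2/\pi}\sqrt{2/k}$ and
\[
\zeta_j(y)=\sign(\theta_j(y))\,(|\theta_j(y)|-s)^+,\qquad j=1,\dots,d .
\]
Fewer than $k/2$ of the $\zeta_j$ are nonzero. Release the $k$ continuous statistics $\sum_jj^i\zeta_j(y)$, $i=0,\dots,k-1$. Two vectors $\zeta$ differ in fewer than $k$ coordinates, so nonsingularity of Vandermonde matrices shows that the release determines $\zeta$. The vector $(\theta_j-\zeta_j)_{j\le d}$ has entries bounded by $s$ in absolute value and has length at most $\sqrt{2/\pi}$. Both claims follow.
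\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse} and Corollary~\ref{cor:char}}

\begin{proof}
Choose nonzero vectors $u_i$ with $\sum_i\|u_i\|_0^2\ge\frac12C_2^2\,\E\|\sum_i\gamma_iu_i\|_0^2$. For large $M$, list $\lfloor M\|u_i\|_0^2\rfloor$ copies of each $u_i/\|u_i\|_0$, and call the resulting unit vectors $v_1,\dots,v_d$. As $M\to\infty$, we have $d/M\to\sum_i\|u_i\|_0^2$, and the covariance of $M^{-1/2}\sum_j\gamma_jv_j$ converges to that of $\sum_i\gamma_iu_i$. Hence, for arbitrarily large $d$,
\[
\E\Bigl\|\sum_j\gamma_jv_j\Bigr\|_0^2\le\frac{4d}{C_2^2}.
\]
Consider the loss
\[
\|\theta\|^2=2^{-d}\sum_{\epsilon\in\{-1,1\}^d}\Bigl\|\sum_{j=1}^d\epsilon_j\theta_jv_j\Bigr\|_0^2 .
\]
It has the form \eqref{eq:generated} and depends only on the slopes. Jensen's inequality gives $\|\theta\|\ge|\theta_j|$ for each $j\ge1$. By symmetry of the normal distribution, a standard normal slope vector has mean squared loss at most $4d/C_2^2$.

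Fix an absolute $\delta\in(0,1)$ with $c_3\sqrt{\delta\log(e/\delta)}\le1/2$. Take $d\ge\lambda/\delta$ and $k=\lfloor\delta d/\lambda\rfloor$, so that $k\ge\delta d/(2\lambda)$. By Proposition~\ref{prop:coord}(i), any $\lambda k$ moments leave some slope with half-breadth at least $\frac12\sqrt{2/\pi}>\frac13$. Thus $\rad\Theta^I_g\ge1/3$.

All slope vectors lie in the Euclidean unit ball. By Theorem~\ref{thm:volume}(iv), they are within distance $c\sqrt{d/k}/C_2\le c_2\sqrt\lambda/C_2$ of a subspace $V$ of dimension at most $k$, where distance is measured by the loss. For $\varepsilon>0$, release the coordinates of the minimizer of $\|\theta(y)-u\|+\varepsilon|u|^2$ over $u\in V$. The minimizer is unique and continuous in $\theta(y)$. Its distance from $\theta(y)$ exceeds the distance from $\theta(y)$ to $V$ by $O(\varepsilon)$, uniformly in $y$. Letting $\varepsilon\to0$ gives $\RR_k\le c_2\sqrt\lambda/C_2$.

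The lower bound in Corollary~\ref{cor:char} follows from the case $\lambda=3$, because linear releases are moment restrictions. The upper bound is Theorem~\ref{thm:main} with $j=k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}

\begin{proof}
\textbf{Step 1: the program.}
The objective equals $\max_U\det(U'S(w)U)$, where $U$ ranges over matrices with $m$ orthonormal columns. By the Cauchy--Binet formula, each determinant is a nonnegative combination of the convex functions $\prod_{i\in I}w_i^{-1}$, $|I|=m$. So the objective is convex. Moreover $\lambda_1(w)\ge|z_i|^2/w_i$, and $\lambda_m(w)$ is at least the $m$th eigenvalue of $\sum_iz_iz_i'$, which is positive. The objective thus diverges at the boundary of the simplex and has an interior minimizer. Write $w$, $S$ and $\lambda_m$ for the quantities at that minimizer.

\smallskip\noindent\textbf{Step 2: the upper bound.}
By the Cauchy--Schwarz inequality, $\sum_i|r'z_i|\le(r'Sr)^{1/2}$ for all $r$. The component of $\theta(y)-\theta_M$ orthogonal to the $m-1$ leading eigenvectors therefore has length at most $\sqrt{\lambda_m}$. Hence $\RR(T^*)\le\sqrt{\lambda_m}$.

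\smallskip\noindent\textbf{Step 3: first-order conditions.}
Let $H$ be the span of the eigenvectors of $S$ with eigenvalue at least $\lambda_m$. Let $W$ equal $S^{-1/2}$ on $H$ and zero on $H^\perp$, and put $q_i=Wz_i/w_i$. Then
\begin{equation}\label{eq:frame}
\sum_iw_iq_iq_i'=I_H .
\end{equation}
Every maximizing $U$ spans an $S$-invariant subspace of $H$. For such $U$,
\[
\frac{\partial}{\partial w_i}\log\det(U'SU)=-\frac{z_i'U(U'SU)^{-1}U'z_i}{w_i^2}=-q_i'UU'q_i .
\]
By Danskin's theorem, some convex combination of these gradients is orthogonal to the simplex. The same combination of the matrices $UU'$ is a matrix $\Pi$ with $0\preceq\Pi\preceq I_H$ and $\operatorname{tr}\Pi=m$, such that $q_i'\Pi q_i$ does not depend on $i$. By \eqref{eq:frame} the common value is $m$. Thus $v_i=\Pi^{1/2}q_i/\sqrt m$ is a unit vector.

\smallskip\noindent\textbf{Step 4: the lower bound.}
For $u\in H$ let $t_i(u)=\varphi(v_i'u/b)$, with $\varphi$ as in the proof of Lemma~\ref{lem:interp}, and set $t_i=0$ for respondents with $z_i=0$. Define
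\[
\Psi(u)=W\bigl(\theta(y_{t(u)})-\theta_M\bigr)=\sum_iw_iq_it_i(u).
\]
Using \eqref{eq:frame} twice,
\[
|\Psi(u)-\Psi(\tilde u)|^2\le\sum_iw_i\bigl(t_i(u)-t_i(\tilde u)\bigr)^2
\le\frac{|\Pi^{1/2}(u-\tilde u)|^2}{b^2m}\le\frac{|u-\tilde u|^2}{b^2m}.
\]
Let $\gamma$ be standard normal on $H$, and put $\alpha=2\Phi(b)-1$. Gaussian integration by parts gives $\E[t_i(\gamma)\gamma]=(\alpha/b)v_i$, and so $\E[\Psi(\gamma)\gamma']=\alpha\Pi^{1/2}/(b\sqrt m)$. This matrix has Frobenius norm $\alpha/b$. By Bessel's inequality, $\E|\Psi(\gamma)-\psi|^2\ge(\alpha/b)^2$ for every constant vector $\psi$.

Let $T$ be a release of size $k$. Apply Theorem~\ref{thm:topology}(ii) to $u\mapsto T(y_{t(u)})$ to obtain a fiber $Z$ with $\E\dist(\gamma,Z)^2\le k$. The coefficients $\theta(y_{t(u)})$, $u\in Z$, belong to one region, and $W$ has operator norm $\lambda_m^{-1/2}$. Hence $\Psi(Z)$ lies in a ball of radius $\RR(T)/\sqrt{\lambda_m}$. If $\psi$ is its center, then
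\[
\frac\alpha b\le\bigl(\E|\Psi(\gamma)-\psi|^2\bigr)^{1/2}\le\frac{\RR(T)}{\sqrt{\lambda_m}}+\frac{\sqrt k}{b\sqrt m}.
\]
This is the stated lower bound. For $m=2k$ and $b=2$ its coefficient exceeds $0.1236>1/8.1$. For $m=4k$ and $b=3/2$ it exceeds $0.2442>1/4.1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}

\begin{proof}
Shrink every interval by half about its midpoint. This halves $\RL_{4k+1}$ and does not increase $\RR(T)$. The new box of selections is a compact subset of the interior of the old one. By Theorem~\ref{thm:topology}(iii), composing $T$ with a continuous injection gives a release of size $2k+1$ with the same fibers on the new box. Apply Theorem~\ref{thm:main} with $2k+1$ in place of $k$ and with $j=k$, noting that $1+(2k+1)/k\le4$.
\end{proof}

\end{document}
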